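# SENSOR SCHEDULING BREAKS THE QUADRATIC COST OF PARTIAL OBSERVATIONS IN SPARSE AUTOREGRESSIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study operator norm estimation of a sparse covariance or transition matrix of an $n$-dimensional vector autoregressive (VAR) process when only a fraction $\rho$ of the coordinates can be read at each instant. For sparsity $s$ and accuracy $\epsilon$, known estimators use about $s^2/(\rho^2\epsilon^2)$ time samples. For $s\le\sqrt n$, we show that every deterministic schedule and every schedule drawn independently across time must pay this cost. The optimal cost of covariance estimation, however, is $(s^2/\rho+s/\rho^2)/\epsilon^2$ up to logarithmic factors. It is attained by a randomized schedule, drawn in advance, that dwells on a few groups of sensors for a long time. Feedback from the data can save only logarithmic factors. When $\rho\ge(\log n)^6/s$, the schedule uses the same order of scalar readings as thresholding with complete observations. The same rate is optimal for a sparse transition matrix, under standard norm bounds, when $\epsilon\le\max(\rho,1/s)$.

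***Index Terms*—** system identification, covariance estimation, sensor scheduling, missing data, minimax lower bounds

## 1. INTRODUCTION

A fusion centre that monitors a large sensor network can often poll only $m$ of its $n$ sensors at a time. We ask which sensors it should poll in order to learn the dynamics. The state $x_t\in\mathbf R^n$ follows the VAR model

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,Q_w),\tag{1}$$

and the targets are $A$ and the covariance matrices $\Sigma^h=\mathbb E[x_tx_{t+h}^\intercal]$.

Rao, Javidi, Eldar and Goldsmith [1] analysed the case in which each sensor is read independently with probability $\rho=m/n$. Their sample sizes are proportional to $\rho^{-2}$, and a counting argument suggests that no schedule can do better. An entry of a covariance matrix is measured only when two particular sensors are both read, and the average pair is read a fraction $\rho^2$ of the time. If the locations of the nonzero entries are unknown, there is no apparent reason to favour some pairs over others.

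For sparse matrices in operator norm, this reasoning gives the wrong answer. It pays to favour some pairs heavily, even when they are chosen without looking at the data.

### 1.1. Contribution

Suppose that $\Sigma^h$ has at most $s\le n^{0.49}$ nonzero entries in each row and column. We prove that the following numbers of time samples are necessary and sufficient for error $\epsilon$.

| Schedule | Time samples | Sharp up to |
|---|---|---|
| Best deterministic or independent across time | $s^2\log n/(\rho^2\epsilon^2)$ | constants |
| Best overall, with or without feedback | $(s^2/\rho+s/\rho^2)/\epsilon^2$ | logarithms |
| Best overall, when $\rho\ge(\log n)^6/s$ | $s^2\log n/(\rho\epsilon^2)$ | constants |

Scheduling therefore saves a factor $\min(s,1/\rho)$, up to logarithms. The results extend to weakly sparse matrices. For a sparse transition matrix we obtain a saving of $\min(s,1/\rho,1/\epsilon)$, again up to logarithms. All estimators run in polynomial time.

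The gain arises because the worst-case error of thresholding is mostly bias. With entrywise noise level $\eta$, the fluctuation has norm about $\sqrt s\,\eta$, while the bias can have norm $s\eta$. The bias is itself a sparse matrix, so a small random sample of its entries, suitably reweighted, approximates it in operator norm. Only those entries need to be measured precisely.

### 1.2. Related Work

With complete independent observations, thresholding [3] is minimax optimal [4]. With missing data, Cai and Zhang [5] obtained the same rate with the sample size replaced by the smallest number of joint readings of a pair. Their lower bound concerns the worst pattern with a given smallest count, and does not address the best pattern.

Partially observed VAR processes with a prescribed sampling law are studied in [1, 2, 6, 7, 8]. Among these, [7] allows Markov sampling and conjectures, for a different loss, that its correlation does not change the dependence on $\rho$. Sampling probabilities are adapted to the variances in [9], and sensors are allocated across trajectories in [10]. To our knowledge, no earlier schedule improves on $s^2/\rho^2$ by a polynomial factor when the support is unknown.

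Several of our ingredients come from elsewhere. Levina and Vershynin [11] showed that a known support reduces $s^2$ to $s$. Castro [12] detected a sparse vector by concentrating the budget on a random subset, and we adapt his averaging of divergences. Entry sampling that preserves the operator norm is due to Achlioptas and McSherry [13]. Our telescoping sum follows multilevel Monte Carlo [14]. Section 4 uses the inverse covariance estimator of [15] and one-step debiasing as in [16]. The prior in our lower bounds adapts that of Cai and Zhou [4].

Section 2 states the problem. Sections 3 and 4 give the estimators, and Section 5 gives the lower bounds. The proofs are in the appendices.

**Notation** The operator norm is $\|\cdot\|_2$ and the Frobenius norm is $\|\cdot\|_F$. The largest absolute entry, column sum and row sum are $\|\cdot\|_{\max}$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We often use $\|M\|_2^2\le\|M\|_1\|M\|_\infty$. The entrywise product is $\circ$, and $M_\Omega$ is $M$ with the entries outside $\Omega$ set to zero. We write $\lambda=\log n$ and $\mathrm{soft}_\tau(x)=\mathrm{sgn}(x)(|x|-\tau)_+$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the parameters $\sigma,q,K$ introduced below.

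## 2. PROBLEM DESCRIPTION

The process (1) is stationary. The unknown matrices satisfy $\|A\|_2\le\sigma$ and $\|Q_w\|_2\le2$, where $\sigma\in(0,1)$ is fixed. The sensors hold $y_t=x_t+v_t$. The noise $v_t\overset{\rm iid}{\sim}\mathcal N(0,Q_v)$ is independent of the state, and $Q_v$ is known with $\|Q_v\|_2\le1$. Expanding (1) as a moving average gives

$$\mathrm{Cov}(y_1,\dots,y_T)\preceq\kappa I,\qquad\kappa=1+2(1-\sigma)^{-2}.\tag{2}$$

At time $t$ we read the coordinates of $y_t$ in a set $O_t\subseteq[n]$. Let $2\le m\le n$ and $\rho=m/n$. We distinguish three kinds of schedule.

- **Memoryless:** the sets $O_t$ are independent of each other and of the process, and $\mathbb E|O_t|^2\le2m^2$. Their laws may vary with $t$. This includes Bernoulli sampling and all deterministic schedules with $|O_t|\le m$.
- **Open loop:** $|O_t|\le m$, and the random sequence $(O_t)$ is independent of the process.
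- **Closed loop:** $|O_t|\le m$, and $O_t$ may depend on earlier readings and on independent randomness.

For $q\in[0,1)$ and $s\ge2$ we use the sparsity class of [1, 3], with $0^0=0$:

$$\mathcal U=\Big\{M:\ \sum_j|M_{ij}|^q\le s,\ \ \sum_j|M_{ji}|^q\le s\ \ \forall i\Big\}.$$

An estimator *succeeds* on a class of processes if its operator norm error is at most $\epsilon$ with probability at least $2/3$ for every process in the class. The probability includes the randomness of the schedule. Throughout, $n\ge C$ and $\epsilon\le c$.

The effective sparsity and the smallest relevant entry size are

$$k=(s/\epsilon^q)^{1/(1-q)},\qquad a=\epsilon/k.$$

Thus $k=s$ when $q=0$. For $M\in\mathcal U$, put $\Omega=\{(i,j):|M_{ij}|>a\}$. Each row and column of $\Omega$ has at most $sa^{-q}=k$ elements, and

$$\|M-M_\Omega\|_1,\ \|M-M_\Omega\|_\infty\le sa^{1-q}=\epsilon.\tag{3}$$

## 3. ESTIMATING THE COVARIANCE MATRICES

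Fix $h\in\{0,1\}$. The target is $M=\Sigma^h$.

### 3.1. The Schedule

Let $g$ be the smallest power of two with $g\ge n/\lfloor m/2\rfloor$, so that $g\lesssim1/\rho$ and $g\le2n$. The schedule has a parameter $J_*\ge\max(1,g\lambda^6/k)$. Let $J_0$ be the smallest power of two that is at least $\min(g,J_*)$, and define $L$ by $2^LJ_0=g$. For $0\le\ell\le L$ and a large constant $C_0$, set

$$J_\ell=2^\ell J_0,\qquad b_\ell=a(\ell+1)2^{\ell/2},\qquad d_\ell=\lceil C_0\lambda/b_\ell^2\rceil.$$

Level $\ell$ will measure roughly a fraction $J_\ell/g$ of the entries to precision $b_\ell$.

**Windows.** A block is a set $R\times R'\subseteq[n]^2$ with $|R|,|R'|\le m/2$. A window of level $\ell$ on this block occupies $d_\ell$ consecutive disjoint pairs of instants $(t,t+1)$. In each pair we read $R$ at time $t$ and $R'$ at time $t+h$. For $(i,j)$ in the block, form

$$Y_{ij}=\frac1{d_\ell}\sum_ty_{t,i}\,y_{t+h,j}-(Q_v)_{ij}\mathbf 1(h=0).\tag{4}$$

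The output of the window is the $n\times n$ matrix equal to $\mathrm{soft}_{2b_\ell}(Y_{ij})$ on the block and zero elsewhere.

**Sweeps.** A sweep gives each row $i$ a colour $c(i)$ and each column $j$ a colour $c'(j)$, all independent and uniform on $[g]$. Its mask $\Pi_{ij}=\mathbf 1(c(i)=c'(j))$ consists of $g$ rectangles. To run the sweep at level $\ell$, cut the sides of each rectangle into as few pieces of size at most $m/2$ as possible, and run a window on every resulting block. Let $E_\ell(\Pi)$ be the sum of the outputs.

**Full pass.** The full pass does the same at level $L$ on all $g^2$ rectangles of a further independent colouring. It covers every entry once. Call its output $E_{\rm full}$.

Draw independent sweeps $\Pi_{\ell,r}$ for $0\le\ell<L$ and $r\in[J_\ell]$. Run the full pass, and run each $\Pi_{\ell,r}$ once at level $\ell$ and once at level $\ell+1$. Different windows occupy disjoint times. This schedule is open loop.

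### 3.2. The Estimator

Each level corrects the bias of the next coarser one:

$$\hat M=E_{\rm full}+\sum_{\ell=0}^{L-1}\frac g{J_\ell}\sum_{r=1}^{J_\ell}\big[E_\ell(\Pi_{\ell,r})-E_{\ell+1}(\Pi_{\ell,r})\big].\tag{5}$$

If the schedule does not fit in $T$ instants, we return zero.

**Theorem 1.** *Run (5) with $J_*=\max(1,g\lambda^6/k)$ and with $\epsilon$ replaced by a small constant multiple of itself. It succeeds on the processes with $\Sigma^h\in\mathcal U$ whenever*

$$T\ge\frac C{\epsilon^2}\left(\frac{k^2\log n}{\rho}+\frac{k\log^7n}{\rho^2}\right).\tag{6}$$

For comparison, running a level-zero window on each block of a fixed partition into at most $g^2$ blocks gives error at most $4\epsilon$ with high probability. That deterministic schedule has length $O(k^2\log n/(\rho^2\epsilon^2))$, which is the rate of [1].

When $\rho\ge\lambda^6/k$, the first term in (6) dominates. Halving the sampling rate then only doubles the time required, and the number of scalar readings is $O(nk^2\log n/\epsilon^2)$ regardless of $m$.

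The proof uses only stationarity, Gaussianity and (2). Theorem 1 therefore also holds for higher order VAR processes with bounded spectral density.

## 4. ESTIMATION OF THE TRANSITION MATRIX

We use the Yule-Walker relation $A=(\Sigma^1)^\intercal\Theta$, where $\Theta=(\Sigma^0)^{-1}$. Fix $K\ge1$.

### 4.1. Sparse Covariance Matrices

Substituting the estimates of Theorem 1 and using the usual perturbation bound for an inverse gives the following.

**Corollary 1.** *Under (6), an open-loop schedule and estimator of $A$ succeed on the processes with $\Sigma^0,\Sigma^1\in\mathcal U$ and $\|\Theta\|_2\le K$.*

### 4.2. Sparse Transition Matrix

Now let $A\in\mathcal U$, with covariance matrices that may be dense. As in [1], the guarantee involves induced norms: we assume $\|A\|_\infty\le K$ and $\|\Theta\|_1\le K$. The schedule has two stages.

**First stage.** Let $\eta=\sqrt\epsilon/(8K^2k)$. On a fixed partition into at most $g^2$ blocks, compute the averages (4) at both lags, with $\lceil C\lambda/\eta^2\rceil$ terms each. Call the resulting matrices $S^0,S^1$. By linear programming, find $\tilde\Theta$ such that

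$$\|\tilde\Theta\|_1\le K,\qquad\|S^0\tilde\Theta-I\|_{\max}\le K\eta.$$

Set $\tilde A=\mathrm{soft}_{3K^2\eta}\big((S^1)^\intercal\tilde\Theta\big)$.

**Second stage.** We would like to correlate $y_{t+1}-\tilde Ay_t$ with $\tilde\Theta^\intercal y_t$, but each coordinate of these vectors involves many sensors. We replace each linear combination by one randomly chosen term.

In every pair of instants of a window on $R\times R'$, draw an index $\iota$ with probabilities proportional to $|\tilde A_{i\iota}|$ for each $i\in R$. Likewise, draw $\iota'$ with probabilities proportional to $|\tilde\Theta_{\iota'j}|$ for each $j\in R'$. All draws are independent. Form

$$\xi_{t,i}=y_{t+1,i}-\|\tilde A_{i\cdot}\|_{\ell_1}\mathrm{sgn}(\tilde A_{i\iota})\,y_{t,\iota},\qquad
\zeta_{t,j}=\|\tilde\Theta_{\cdot j}\|_{\ell_1}\mathrm{sgn}(\tilde\Theta_{\iota'j})\,y_{t,\iota'},$$

where a zero row or column contributes zero. This requires at most $m$ readings per instant. Replace (4) by

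$$Y_{ij}=\frac1{d_\ell}\sum_t\xi_{t,i}\zeta_{t,j}+(\tilde AQ_v\tilde\Theta)_{ij}.\tag{7}$$

Run the schedule of Section 3.1 with $J_*=\lambda^6\max(1,g/k)$, idling for $d_\ell$ instants before each window of level $\ell$. Return $\hat A=\tilde A+\hat M$.

**Theorem 2.** *With $\epsilon$ replaced by a small constant multiple of itself, this estimator succeeds on the processes with $A\in\mathcal U$, $\|A\|_\infty\le K$ and $\|\Theta\|_1\le K$ whenever*

$$T\ge\frac{C\log^7n}{\epsilon^2}\left(\frac{k^2}\rho+\frac k{\rho^2}\right)+\frac{Ck^2\log n}{\rho^2\epsilon}.$$

The last term is the length of the first stage. It is $\epsilon$ times the sample size of [1], and it is absorbed by the other terms when $\epsilon\le\max(\rho,1/k)$.

## 5. LOWER BOUNDS

The next two theorems hold for each of the estimation problems in Theorem 1, Corollary 1 and Theorem 2, even with $Q_v=0$. Assume $k\le n/10$.

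**Theorem 3.** *If an estimator succeeds with a memoryless schedule, then*

$$T\ge c\,\frac{k^2\log(1+n/k^2)}{\rho^2\epsilon^2}.$$

To beat the quadratic cost, a schedule must therefore be both random and dependent across time. Each realization of our schedule is itself subject to Theorem 3. There is no contradiction, because the process that defeats a realization depends on that realization. Known randomization plays a similar role in [17].

**Theorem 4.** *If an estimator succeeds with a closed-loop schedule, then*

$$T\ge\frac c{\epsilon^2}\left(\frac{k^2\log(1+n/k^2)}{\rho}+\frac k{\rho^2}\right).$$

*If $m\ge k$, the bound holds even for schemes that observe $\Psi_ty_t$, where $\Psi_t$ is any $m\times n$ matrix chosen from the past.*

For $k\le\sqrt n$, this matches Theorem 1 up to logarithms. For $k\le n^{0.49}$ and $\rho\ge\lambda^6/k$, it matches up to constants. The second term shows that the total number of readings must grow once $\rho$ falls well below $1/(k\log n)$.

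## 6. CONCLUSION

For sparse covariance matrices, the quadratic cost of partial observation is intrinsic only below a sampling rate of about $1/k$. Above that rate, a randomized schedule with unequal dwell times makes the cost linear. The same law governs sparse transition matrices at high accuracy.

Three questions remain open: the exact logarithmic factors, the optimal covariance rate for $k>\sqrt n$, and whether the first-stage cost in Theorem 2 is needed when $\epsilon>\max(\rho,1/k)$.

## APPENDIX A. PROOF OF THEOREM 1

We use the following standard facts.

**(F1)** If $\xi,\zeta\in\mathbf R^d$ are jointly Gaussian and centred, each with covariance at most $CI$, then [18]

$$\mathbb P\big(|\xi^\intercal\zeta-\mathbb E\xi^\intercal\zeta|>d\tau\big)\le2e^{-cd\min(\tau^2,\tau)}.$$

**(F2)** Independent random vectors $X_i\in\mathbf R^N$ satisfy [19]

$$\mathbb E\Big\|\sum X_iX_i^\intercal\Big\|_2\lesssim\Big\|\sum\mathbb EX_iX_i^\intercal\Big\|_2+\log(2N)\,\mathbb E\max_i\|X_i\|_2^2.$$

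**(F3)** For fixed $n\times n$ matrices $G_i$ and independent uniform signs or standard Gaussians $\varepsilon_i$, we have [20]

$$\mathbb E\Big\|\sum\varepsilon_iG_i\Big\|_2\lesssim\sqrt\lambda\,\max\Big(\Big\|\sum G_iG_i^\intercal\Big\|_2,\Big\|\sum G_i^\intercal G_i\Big\|_2\Big)^{1/2}.$$

**(F4)** If $y,y'$ are independent copies of a centred Gaussian vector and $f$ is locally Lipschitz and integrable, then $\mathbb E\|f(y)-\mathbb Ef(y)\|\le\frac\pi2\mathbb E\|Df(y)y'\|$ in any norm [21]. Also, by Jensen's inequality, enlarging the covariance of a centred Gaussian vector cannot decrease the mean of a convex function.

**(F5)** The maximum of $n^{O(1)}$ binomial variables with means at most $\mu$ has second moment $O((\mu+\lambda)^2)$. This follows from the Chernoff and union bounds.

### A.1. Random Masks

**Lemma 1.** *Let $F$ be a fixed matrix with $\|F\|_{\max}\le b$ and at most $k$ nonzero entries in each row and column. Let $W=(g/J)\sum_{r\le J}\Pi_r$ for independent sweeps, where $g\lambda/k\le J\le g$. Then*

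$$\mathbb E\|W\circ F-F\|_2\lesssim b\big(k/J+\lambda\sqrt{gk/J}\big).$$

The first term has no logarithm and decays as $1/J$. This is what makes the first term of (6) sharp.

*Proof.* Let $\varphi_i\in\mathbf R^{Jg}$ stack the vectors $\sqrt g\,(e_{c_r(i)}-\mathbf 1/g)$ for $r\le J$. Define $\psi_j$ in the same way from the column colours. These vectors are independent, have squared norm at most $Jg$, and have second moment matrices at most $I$. With $N_{ij}=\sum_r(\Pi_r)_{ij}$, the matrix $X=J(W\circ F-F)$ has entries

$$X_{ij}=F_{ij}(gN_{ij}-J)=F_{ij}\,\varphi_i^\intercal\psi_j.$$

Let $H$ be the matrix with columns $F_{\cdot j}\otimes\psi_j$. These columns are independent and have squared norms at most $kb^2Jg$. Their second moment matrices sum to at most $FF^\intercal\otimes I$. Since $\|F\|_2\le kb$, (F2) gives

$$\mathbb E\|H\|_2^2\lesssim b^2(k^2+\lambda Jgk).$$

Given the $\psi_j$, the rows $X_i$ of $X$ are independent. For every vector $u$,

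$$\sum_i\mathbb E\big[(X_i^\intercal u)^2\mid\psi\big]\le\sum_i\Big\|\sum_jF_{ij}u_j\psi_j\Big\|_2^2=\|Hu\|_2^2.$$

Moreover,

$$\|X_i\|_2^2\le2b^2\Big(g^2\big(\max_jN_{ij}\big)\sum_{j:F_{ij}\ne0}N_{ij}+kJ^2\Big).$$

Each $N_{ij}$ is binomial with mean at most one. The sum over $j$ is binomial with mean at most $Jk/g$, and $Jk/g\ge\lambda$. By (F5) and Cauchy-Schwarz, $\mathbb E\max_i\|X_i\|_2^2\lesssim b^2\lambda Jgk$.

Applying (F2) conditionally on $\psi$ now gives $\mathbb E\|X\|_2^2\lesssim b^2(k^2+\lambda^2Jgk)$. Take square roots and divide by $J$. ∎

### A.2. Length and Bias

This subsection applies to any admissible $J_*$ and will also be used for Theorem 2.

We have $L\lesssim\lambda$. If $L\ge1$, then $J_0\ge J_*\ge g\lambda^6/k$, so $2^L\le k/\lambda^6$. Whether or not $L\ge1$, it follows that

$$b_\ell^2\le\epsilon^2/k,\qquad d_\ell\ge C_0\lambda k/\epsilon^2.\tag{8}$$

The two sides of a rectangle have independent sizes with means at most $\lfloor m/2\rfloor$. A rectangle therefore yields at most four blocks on average. The expected length of the schedule is at most a constant times

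$$\sum_{\ell=0}^LgJ_\ell d_\ell\lesssim\frac{gJ_0\lambda}{a^2}\sum_{\ell\ge0}\frac1{(\ell+1)^2}\lesssim\frac{J_*k^2\lambda}{\rho\epsilon^2}.\tag{9}$$

By Markov's inequality, the schedule fits within a constant multiple of (9) with probability $0.99$. For the $J_*$ of Theorem 1, this gives (6). From now on we analyse the untruncated schedule.

Let $\mathcal D$ denote all the colourings. Assume that, given $\mathcal D$, the law of $Y_{ij}$ depends only on $(i,j)$ and the level, and that

$$\mathbb P\big(|Y_{ij}-M_{ij}|>\tau b_\ell\mid\mathcal D\big)\le4n^{-10\tau},\qquad\tau\ge1.\tag{10}$$

For the statistic (4), both properties follow from stationarity, (2) and (F1).

There are at most $4n^3$ pairs consisting of a window and an entry of its block. Let $Z$ be the maximum of $|Y_{ij}-M_{ij}|/b_\ell$ over these pairs. Then $\mathbb E[Z\mid\mathcal D]\lesssim1$ and $\mathbb P(Z>1)\le16n^{-7}$.

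When $Z\le1$, every output vanishes outside $\Omega$, because $a\le b_\ell$. On that event $\hat M=\hat M_\Omega$. If also $L=0$, the error is at most $3ka+\epsilon=4\epsilon$ and we are done. Assume henceforth that $L\ge1$.

Let $\beta_\ell$ be the matrix equal to $\mathbb E\,\mathrm{soft}_{2b_\ell}(Y_{ij})-M_{ij}$ on $\Omega$ and zero elsewhere. It does not depend on $\mathcal D$, and $\|\beta_\ell\|_{\max}\lesssim b_\ell$. Put $F_\ell=\beta_\ell-\beta_{\ell+1}$ and $W_\ell=(g/J_\ell)\sum_r\Pi_{\ell,r}$. Telescoping gives

$$\mathbb E[\hat M_\Omega\mid\mathcal D]=M_\Omega+\beta_L+\sum_{\ell<L}W_\ell\circ F_\ell
=M_\Omega+\beta_0+\sum_{\ell<L}(W_\ell\circ F_\ell-F_\ell).$$

We have $\|\beta_0\|_2\lesssim ka=\epsilon$. By (3) and Lemma 1,

$$\mathbb E\big\|\mathbb E[\hat M_\Omega\mid\mathcal D]-M\big\|_2\lesssim\epsilon+a\sum_{\ell<L}(\ell+2)\Big(k2^{-\ell/2}+\lambda\sqrt{gk/J_0}\Big)\lesssim\epsilon.\tag{11}$$

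The last step uses $L\lesssim\lambda$ and $J_0\ge g\lambda^6/k$.

It remains to bound the fluctuation $\Xi=\hat M_\Omega-\mathbb E[\hat M_\Omega\mid\mathcal D]$. For a window $w$, let $\omega_w$ be its coefficient in (5), and let $b_w,d_w$ be the parameters of its level. Let $V$ be the largest row or column sum of the matrix with entries

$$\mathbf 1((i,j)\in\Omega)\sum_{w\text{ covering }(i,j)}\omega_w^2b_w^2.$$

The sweeps $\Pi_{\ell,r}$, $r\le J_\ell$, cover the elements of $\Omega$ in a given row or column a binomial number of times, with mean at most $J_\ell k/g$. By (F5),

$$\mathbb EV\lesssim kb_L^2+\sum_{\ell<L}\frac{gk}{J_\ell}b_{\ell+1}^2\lesssim\frac{a^2\lambda^3gk}{J_0}.\tag{12}$$

### A.3. Fluctuation

Condition on $\mathcal D$ and regard $\hat M_\Omega$ as a function $f(y)$ of the trajectory. Let $P_w,P_w'$ be the $n\times d_w$ matrices whose columns are the vectors $y_t$ and $y_{t+h}$ of window $w$.

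By (F4) and (2), $\mathbb E\|\Xi\|_2\lesssim\mathbb E\|Df(y)y'\|_2$, where $y'$ is now independent standard white noise. Let $G_w,G_w'$ be formed from $y'$ as $P_w,P_w'$ are from $y$. The chain rule gives

$$Df(y)y'=\sum_w\frac{\omega_w}{d_w}\,\Phi_w\circ(G_wP_w'^\intercal)+\sum_w\frac{\omega_w}{d_w}\,\Phi_w\circ(P_wG_w'^\intercal).$$

Here $\Phi_w$ is the indicator of those entries of $\Omega$ in the block for which $|Y_{ij}|>2b_w$. We bound the first sum. The second is handled in the same way after transposition.

Given $y$, the rows of the first sum are independent centred Gaussian vectors. Since windows occupy disjoint times, row $i$ has covariance

$$\sum_w\frac{\omega_w^2}{d_w^2}\,D_{wi}P_w'P_w'^\intercal D_{wi}\ \preceq\ \Lambda^2\sum_w\frac{\omega_w^2}{d_w}D_{wi},$$

where $D_{wi}$ is the diagonal matrix formed from row $i$ of $\Phi_w$, and $\Lambda=\max_{w,i}\|D_{wi}P_w'\|_2/\sqrt{d_w}$.

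The right side is diagonal. By (F4), we may therefore compare the sum with a matrix of independent Gaussian entries. Since $\lambda/d_w\le b_w^2$, (F3) bounds its expected norm by $C\Lambda\sqrt V$.

To bound $\Lambda$, note that $\|D_{wi}P_w'\|_2$ is at most the norm of the submatrix of $P_w'$ with rows $\{j:(i,j)\in\Omega\}$. By (2), Gaussian comparison and Gaussian concentration, that norm exceeds $\sqrt\kappa(\sqrt k+\sqrt{d_w}+\tau)$ with probability at most $e^{-\tau^2/2}$. A union bound and (8) give $\mathbb E[\Lambda\mid\mathcal D]\lesssim1$.

Averaging over $\mathcal D$ and using (12), we obtain $\mathbb E\|\Xi\|_2\lesssim\sqrt{\mathbb EV}\lesssim\epsilon$. With (11) and Markov's inequality, the error is at most $C\epsilon$ with probability at least $0.9$. Replacing $\epsilon$ by $\epsilon/C$ changes $k$ only by a constant factor. This proves Theorem 1, with enough margin in the probability for Corollary 1. ∎

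## APPENDIX B. PROOF OF THEOREM 2

**First stage.** Its length is $O(g^2\lambda/\eta^2)=O(k^2\lambda/(\rho^2\epsilon))$. By (F1), with probability $0.99$ we have $\|S^h-\Sigma^h\|_{\max}\le\eta$ for $h=0,1$. We work on this event.

The matrix $\Theta$ is feasible for the linear program, and any solution satisfies $\|\Sigma^0\tilde\Theta-I\|_{\max}\le2K\eta$. The matrix

$$(S^1)^\intercal\tilde\Theta-A=(S^1-\Sigma^1)^\intercal\tilde\Theta+A(\Sigma^0\tilde\Theta-I)$$

therefore has entries at most $3K^2\eta$ in absolute value. Hence $\tilde A_{ij}$ lies between $0$ and $A_{ij}$, and $M=A-\tilde A$ satisfies $|M_{ij}|\le\min(|A_{ij}|,6K^2\eta)$.

It follows that $\|\tilde A\|_\infty\le K$ and $M\in\mathcal U$. By (3), $\|M\|_\infty\le6K^2\eta k+\epsilon\le2\sqrt\epsilon$. Thus

$$\|M\Sigma^0\tilde\Theta-M\|_{\max}\le4K\eta\sqrt\epsilon\le a/2.\tag{13}$$

**Independent windows.** For the analysis, replace the state at the start of each idle period by a fresh stationary vector, and evolve it through that window with the original noises. Given $\mathcal D$, the modified trajectories of the windows are stationary, mutually independent, and independent of the first stage.

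Each reading changes by at most $\sigma^{d_L}$ times the distance between the two initial states. That distance has second moment $O(n)$, so each statistic (7) changes by $O(n\sigma^{d_L})$ in mean absolute value. Soft thresholding is 1-Lipschitz, there are at most $4n^3$ statistics, and $|\omega_w|\le2n$. The estimator therefore changes by $O(n^5\sigma^{d_L})$ in expected norm, which is at most $\epsilon$ by (8).

We may thus analyse the modified windows, conditionally on the first stage.

**Bias.** The law of (7) now depends only on $(i,j)$ and the level. Its mean is $(M\Sigma^0\tilde\Theta)_{ij}$.

Given the sampled indices, the vectors $(\xi_{t,i})_t$ and $(\zeta_{t,j})_t$ are jointly Gaussian with covariances at most $CI$. So (F1) controls the deviation of $Y_{ij}$ from its conditional mean. That conditional mean is an average of independent bounded terms, to which Hoeffding's inequality applies. Each of the two deviations exceeds $\tau b_\ell/4$ with probability at most $2n^{-10\tau}$.

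Together with (13), this proves (10). All of Section A.2 now applies, and (9) gives the stated length of the second stage. Again only the case $L\ge1$ remains.

**Fluctuation.** Let $X_w$ equal $\mathrm{soft}_{2b_w}(Y_{ij})-M_{ij}$ on the entries of $\Omega$ in the block of $w$, and zero elsewhere. Given $\mathcal D$, these matrices are independent, and

$$\Xi=\sum_w\omega_w\big(X_w-\mathbb E[X_w\mid\mathcal D]\big).$$

Let $D$ be the largest number of elements of $\Omega$ in one row or column of one block. By (F5), $\mathbb ED\lesssim k/g+\lambda$.

Since $\|X_w\|_{\max}\le(2+Z)b_w$, both $\sum\omega_w^2X_wX_w^\intercal$ and $\sum\omega_w^2X_w^\intercal X_w$ have absolute row sums at most $(2+Z)^2VD$. Symmetrization, (F3), Cauchy-Schwarz and (12) give

$$\mathbb E\|\Xi\|_2\lesssim\sqrt{\lambda\,\mathbb EV\,\mathbb ED}\lesssim a\sqrt{\frac{\lambda^4(k^2+gk\lambda)}{J_0}}\lesssim\epsilon,$$

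because $J_0\ge\lambda^6\max(1,g/k)$. We conclude as in Appendix A. ∎

## APPENDIX C. PROOFS OF THEOREMS 3 AND 4

### C.1. Reduction to Testing Signs

Take $Q_v=0$, since an observer can add noise of known law. Let $p=\lfloor n/2\rfloor$ and write $x_t=(u_t,z_t)$ with $u_t,z_t\in\mathbf R^p$. If $n$ is odd, the remaining coordinate is independent white noise. For a $p\times p$ matrix $B$, let

$$\Gamma_B=\begin{bmatrix}I&B^\intercal\\B&I\end{bmatrix}.$$

For the target $\Sigma^0$, take $A=0$ and $Q_w=\Gamma_B$, and put $h=0$. For the targets $\Sigma^1$ and $A$, put $h=1$ and take

$$A=\begin{bmatrix}0&0\\B&0\end{bmatrix},\qquad Q_w=\begin{bmatrix}I&0\\0&I-BB^\intercal\end{bmatrix},$$

so that $\Sigma^0=I$ and $\Sigma^1=A^\intercal$. In both cases the pairs $(u_t,z_{t+h})$ are iid $\mathcal N(0,\Gamma_B)$, and we call them rounds. When $h=1$, the vector $z_1$ is independent of the rounds and uninformative. A successful estimator yields $\hat B$ with $\|\hat B-B\|_2\le\epsilon$ with probability at least $2/3$.

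**The prior.** Set

$$r=\Big\lfloor\big(s/(2(20\epsilon)^q)\big)^{1/(1-q)}\Big\rfloor,\qquad\gamma=20\epsilon/r.$$

Then $r\asymp k$ and $1\le r\le\min(k,p/4)$. Fix a set $\mathcal J$ of $\lfloor p/4\rfloor$ columns, and for each $j\in\mathcal J$ a set $\mathcal R_j$ of at least $p/2$ rows. These sets are specified below.

Choose $(S_j)_{j\in\mathcal J}$ uniformly among the families with $S_j\subseteq\mathcal R_j$ and $|S_j|=r$ in which no row is used more than $r$ times. Any such partial family fills at most $p/4$ rows to this limit, so these families exist. Given the other sets, $S_j$ is a uniform $r$-subset of a set $\mathcal H$ with $|\mathcal H|\ge p/4$.

Let $\theta_j$ be independent uniform signs. Column $j$ of $B$ is $\theta_j\gamma\mathbf 1_{S_j}$ for $j\in\mathcal J$, and the other columns are zero. Then

$$\|B\|_1,\|B\|_\infty\le20\epsilon\le\min(\sigma,1/4),\qquad1+r\gamma^q\le s,$$

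so the processes belong to the required classes.

Let $\hat\theta_j$ be the sign of $(\hat B^\intercal\mathbf 1)_j$. We have $(B^\intercal\mathbf 1)_j=20\epsilon\theta_j$, and $\|(\hat B-B)^\intercal\mathbf 1\|_2^2\le p\epsilon^2$ on success. In that case at most $p/400\le|\mathcal J|/50$ signs are wrong. A successful estimator therefore satisfies

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb P(\hat\theta_j\ne\theta_j)\le\frac13+\frac1{50}<0.4.\tag{14}$$

**What must be shown.** For each $j$ we will halt the experiment on an event whose probability, averaged over $j$, is at most $0.05$. Condition on all columns other than $j$. Let $\mathbb P_\pm$ be the laws of the halted experiment given $\theta_j=\pm1$. Let $\mathbb P_0$ be its law under the matrix $B_0$ obtained by setting column $j$ to zero.

If $\mathrm{TV}(\mathbb P_0,\mathbb P_\pm)\le0.05$, the left side of (14) is at least $0.45-0.05=0.4$, a contradiction. It suffices to prove this bound when $T$ is below the stated thresholds. We treat $\mathbb P_+$, as $\mathbb P_-$ is identical. Write $\mathcal L_S$ for the likelihood ratio of the column $\gamma\mathbf 1_S$ against $\mathbb P_0$.

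**Lemma 2.** *Let $W$ be symmetric and entrywise nonnegative, with row sums at most 2. Suppose that for all $r$-subsets $S,S'$ of $\mathcal H$,*

$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]\le\exp\big(4N\gamma^2\,\mathbf 1_S^\intercal W\mathbf 1_{S'}\big).\tag{15}$$

*If $N\gamma^2\le c\log(1+n/r^2)$ for a small enough $c$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_+)\le0.05$.*

*Proof.* Fix $S'$, and put $f=W\mathbf 1_{S'}/2$ and $\mu=8N\gamma^2$. Then $0\le f_i\le1$ and $\sum_if_i\le r$. Hoeffding's comparison of sampling with and without replacement [22], followed by convexity, gives

$$\mathbb E_S\,e^{\mu\sum_{i\in S}f_i}\le\Big(1+\frac{r(e^\mu-1)}{|\mathcal H|}\Big)^r\le\exp\Big(\frac{r^2(e^\mu-1)}{|\mathcal H|}\Big).$$

For $8c\le1$ we have $e^\mu-1\le8cn/r^2$. Averaging over $S'$ gives $1+\chi^2(\mathbb P_+\|\mathbb P_0)\le e^{8cn/|\mathcal H|}$. Since $n/|\mathcal H|\le12$, the claim follows for small $c$. ∎

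We also need a Gaussian identity. Under $\mathbb P_0$, let $X\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,\Gamma)$ be independent. Let $l_b$ be the likelihood ratio of the Gaussian law with the same marginals and $\mathrm{Cov}(Y,X)=b$. If $b^\intercal\Gamma^{-1}b$ and $b'^\intercal\Gamma^{-1}b'$ are at most $1/2$, then

$$\mathbb E_0[l_bl_{b'}]=(1-b^\intercal\Gamma^{-1}b')^{-1}\le e^{2|b^\intercal\Gamma^{-1}b'|}.\tag{16}$$

Indeed, after whitening, the two covariances are $I+\Delta$ and $I+\Delta'$, and the Gaussian integral equals $\det(I-\Delta\Delta')^{-1/2}$. The matrix $\Delta\Delta'$ has the eigenvalue $b^\intercal\Gamma^{-1}b'$ twice, and its other eigenvalues are zero.

### C.2. Memoryless Schedules

Let $N_{ij}$ count the rounds in which both $z_i$ and $u_j$ are read. Then $\sum_{i,j}\mathbb EN_{ij}\le2m^2T$, so at most $p^2/4$ pairs have $\mathbb EN_{ij}>8m^2T/p^2$. We can therefore choose $\mathcal J$ and $\mathcal R_j$ so that $\mathbb EN_{ij}\le8m^2T/p^2$ for all $j\in\mathcal J$ and $i\in\mathcal R_j$.

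Apply the Chernoff bound separately to the even and odd rounds. With probability $0.95$, all these counts are at most $N=C(\rho^2T+\lambda)$. Halt at the outset if this fails, and otherwise condition on the schedule. The rounds are then independent.

A round in which $u_j$ is not read has likelihood ratio one. In any other round, apply (16) with $X=u_j$ and with $Y$ the other variables read. Here $\Gamma$ is a principal submatrix of $\Gamma_{B_0}$. By the Neumann series, $|\Gamma^{-1}|$ is bounded entrywise by the corresponding submatrix of $\sum_{l\ge0}|\Gamma_{B_0}-I|^l$. Let $W$ be the $z$-block of this sum. Its row sums are at most $4/3$.

The round contributes to $\mathbb E_0[\mathcal L_S\mathcal L_{S'}]$ a factor at most

$$\exp\Big(2\gamma^2\sum_{i\in S:\ z_i\text{ read}}(W\mathbf 1_{S'})_i\Big).$$

Multiplying over the rounds and using $N_{ij}\le N$ gives (15).

Finally, $r^2\log(1+n/r^2)\ge\lambda$ and $\epsilon$ is small, so the term $C\lambda$ in $N$ is harmless. The condition of Lemma 2 thus holds whenever $T\le cr^2\log(1+n/r^2)/(\rho^2\epsilon^2)$. This proves Theorem 3. ∎

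### C.3. Closed-Loop Schedules

Take $\mathcal R_j=[p]$ and any $\mathcal J$. Reveal the $u$-part and the $z$-part of each measurement separately, which can only help the observer. A round then has the following form. The observer chooses $U_t$ from the past and sees $U_t^\intercal u$, then chooses $V_t$ and sees $V_t^\intercal z$. Both matrices have at most $m$ orthonormal columns. For a sensor schedule, these columns are coordinate vectors.

Let $\alpha_{jt}=\|U_t^\intercal e_j\|_2^2$, so that $\sum_{j,t}\alpha_{jt}\le mT$. Put $N=20mT/|\mathcal J|\asymp\rho T$. For column $j$, halt just before the first round that would make $\sum_t\alpha_{jt}$ exceed $N$. In any realization this happens for at most a twentieth of the columns in $\mathcal J$. Below we drop the indices $j,t$.

**The term $k/\rho^2$.** The vector $\xi=U^\intercal u$ is standard Gaussian under every hypothesis. Given $\xi$ and $V$,

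$$V^\intercal z\sim\mathcal N(G\xi,\ I-GG^\intercal),\qquad G=V^\intercal BU.$$

With $G_0=V^\intercal B_0U$, we have $G-G_0=\gamma(V^\intercal\mathbf 1_S)(U^\intercal e_j)^\intercal$. Both matrices have norm at most $1/4$. The Kullback-Leibler divergence of the round is therefore at most

$$C\big(\|(G-G_0)\xi\|_2^2+\|G-G_0\|_F^2\big)=C\gamma^2\|V^\intercal\mathbf 1_S\|_2^2\big((e_j^\intercal U\xi)^2+\alpha\big).$$

For every fixed $V$,

$$\mathbb E_S\|V^\intercal\mathbf 1_S\|_2^2\le\frac{rm}{|\mathcal H|}+\frac{r^2}{|\mathcal H|^2}\|V^\intercal\mathbf 1_{\mathcal H}\|_2^2\lesssim r\rho.$$

For sensor schedules the last step uses $\|V^\intercal\mathbf 1_{\mathcal H}\|_2^2\le m$. For general measurements it uses $\|V^\intercal\mathbf 1_{\mathcal H}\|_2^2\le|\mathcal H|$ and $r\le m$.

The law $\mathbb P_0$ does not involve $S$, and $(e_j^\intercal U\xi)^2$ has conditional mean $\alpha$ given the past. Convexity and the chain rule give

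$$\mathrm{KL}(\mathbb P_0\|\mathbb P_+)\lesssim\gamma^2r\rho N\asymp\epsilon^2\rho^2T/r.$$

By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_+)\le0.05$ when $T\le cr/(\rho^2\epsilon^2)$.

**The term $k^2\log(1+n/k^2)/\rho$.** Write $u=u'+\nu$, where $\nu\sim\mathcal N(0,I/2)$ is independent of $(u',z)$. This is possible because $\|B\|_2^2\le1/2$. In each round, reveal $z$, all coordinates of $u'$ except the $j$th, and

$$X=\frac{\sqrt\alpha\,u_j'+\nu_0}{\sqrt{(1+\alpha)/2}}.$$

Here $\nu_0\sim\mathcal N(0,1/2)$ is the component of $U^\intercal\nu$ along $U^\intercal e_j$, or fresh noise if $\alpha=0$. Reveal also the remaining components of $U^\intercal\nu$, which are independent noise. These data determine $U^\intercal u$ and $V^\intercal z$, so it suffices to bound the distance in this larger experiment.

The variable $X$ has unit variance. It is uncorrelated with the revealed coordinates of $u'$, and its covariance with $z$ is $\sqrt{2\alpha/(1+\alpha)}\,\gamma\mathbf 1_S$. The joint law of $z$ and the revealed coordinates of $u'$ does not depend on column $j$.

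The $z$-block of their inverse covariance is $(I-2B_0B_0^\intercal)^{-1}$. In absolute value it is bounded entrywise by $W=\sum_{l\ge0}(2|B_0||B_0|^\intercal)^l$, whose row sums are at most $8/7$. By (16), the likelihood ratios $l_S,l_{S'}$ of the round satisfy

$$\mathbb E_0[l_Sl_{S'}\mid\text{past}]\le\exp\big(4\alpha\gamma^2\,\mathbf 1_S^\intercal W\mathbf 1_{S'}\big).$$

The running product of $l_Sl_{S'}$, divided by the running product of these bounds, is a nonnegative supermartingale. Since $\sum_t\alpha_{jt}\le N$ in the halted experiment, (15) follows. Lemma 2 then applies when $T\le cr^2\log(1+n/r^2)/(\rho\epsilon^2)$.

A successful estimator must exceed both thresholds, and hence half their sum. Since $r\asymp k$, Theorem 4 follows. ∎

## REFERENCES

[1] M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith, "Estimation in autoregressive processes with partial observations," in *Proc. IEEE ICASSP*, 2017.

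[2] M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith, "Fundamental estimation limits in autoregressive processes with compressive measurements," in *Proc. IEEE ISIT*, 2017, pp. 2895–2899.

[3] P. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, 2008.

[4] T. T. Cai and H. H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, vol. 40, 2012.

[5] T. T. Cai and A. Zhang, "Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data," *J. Multivariate Anal.*, vol. 150, 2016.

[6] A. Jalali and R. Willett, "Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes," arXiv:1802.09511, 2018.

[7] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327, 2021.

[8] A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang, "Learning structured linear dynamical systems from missing observations," arXiv:2610.11869, 2026.

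[9] E. Pavez and A. Ortega, "Active covariance estimation by random sub-sampling of variables," arXiv:1804.01620, 2018.

[10] Y. Zhang, D. Cansever, and N. Li, "Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing," arXiv:2605.16584, 2026.

[11] E. Levina and R. Vershynin, "Partial estimation of covariance matrices," *Probab. Theory Related Fields*, vol. 153, 2012.

[12] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, 2014.

[13] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *J. ACM*, vol. 54, 2007.

[14] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[15] T. T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

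[16] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B*, vol. 76, 2014.

[17] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Stat. Med.*, vol. 16, 1997.

[18] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[19] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, 1986.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
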